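\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\up}{\mathrm{up}}

\title{On the Cost of a Margin: Smaller Formulations and Tight Bounds for Inverse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In inverse optimization with a margin, one changes the weights of a combinatorial problem as little as possible so that a given solution beats every other solution by $\delta$. Daum\'e, Khuller, Purohit and Sanders gave compact quadratic programs for this task. For arborescences in a graph with $n$ vertices and $m$ edges, the case that arises in dependency parsing, their program has $O(m^2n)$ constraints. We reduce this to $O(\min\{m\alpha(n),\,m+n\log n\})$, which is optimal up to the inverse Ackermann factor, and we solve the inverse problem in almost linear time. Both results rest on a weight splitting theorem for arborescences that holds with a margin. We also give a smaller formulation for general matroid intersection. For bipartite perfect matching we prove that a positive margin requires $\Omega(n^3)$ inequalities, which is tight, whereas $O(n^2)$ suffice without one. Finally, we halve the loss bound of the associated online learning algorithm and show that the new bound is attained.
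\end{abstract}

\section{Introduction}

When the weights of an optimization problem are learned from examples, we often know the answer that the optimizer should return before we know the weights. A dependency parser, for instance, scores the possible links between the words of a sentence and outputs a maximum weight arborescence. During training it is shown the correct tree, and it must adjust the scores so that this tree wins. For the sake of generalization, the tree should win by a margin $\delta$.

A small example shows what the margin asks for. Take the path $\rho\to a\to b$ as the desired arborescence, and add the edges $(\rho,b)$ and $(b,a)$. Put $c_1=w(a,b)-w(\rho,b)$ and $c_2=w(\rho,a)-w(b,a)$. There are two competing arborescences, and they impose $c_1\ge\delta$ and $c_1+c_2\ge\delta$. The margin is thus charged once per competitor, however many edges the competitor changes. It cannot be obtained by penalizing every wrong edge by $\delta$. In general there are exponentially many competitors, and we want to impose all of these conditions with few linear constraints.

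Daum\'e, Khuller, Purohit and Sanders~\cite{DKPS} showed that polynomially many constraints suffice for any intersection of two matroids. Their program keeps a distance variable for each pair of elements. For a sentence of $n$ words it has $O(n^4)$ variables and $O(n^5)$ constraints, although there are only about $n^2$ weights. In this paper we ask how much of this overhead is necessary. For parsing, none of it is: $O(n^2)$ variables and constraints suffice. For bipartite matching, the margin provably costs a factor of order $n$.

\subsection{Related Work}

The closest work is~\cite{DKPS}. To our knowledge, its formulations are the smallest known for a positive margin. Without a margin, optimality in matroid intersection is characterized by the cycle criterion of Fujishige~\cite{Fuj} and by the weight splitting theorem of Frank~\cite{Frank}. The authors of~\cite{DKPS} extend the former to $\delta>0$, and remark that the latter does not extend easily.

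The inverse arborescence problem has mostly been studied for $\delta=0$ and the $L_1$ norm. Hu and Liu~\cite{HL} gave a strongly polynomial algorithm. Frank and Hajdu~\cite{FH} and, recently, Frank and Horv\'ath~\cite{FHo} gave min-max formulas and simpler algorithms. We know of no earlier almost linear time bound, even in that case. Ahmadian et al.~\cite{ABSS} study inverse problems in which given solutions must be the unique optima, with a different objective.

Our lower bound belongs to the theory of extended formulations~\cite{Yan}. It combines three existing ingredients: the quadratic slack function of Fiorini et al.~\cite{FMPTW}, a counting lemma of Kaibel and Weltge~\cite{KW}, and the layered graph by which Lincoln, Vassilevska Williams and Williams~\cite{LVW} reduce cliques to cycles. The hardness results in~\cite{LVW} are conditional bounds on running time. Ours is an unconditional bound on the number of inequalities.

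On the learning side, we sharpen the bound of~\cite{DKPS} for their passive-aggressive algorithm, using the usual potential function for such algorithms~\cite{PA}. Recent work on online inverse linear optimization~\cite{Sakaue,GGLMPW} obtains dimension-dependent regret bounds for other algorithms without assuming a margin. Those bounds concern a different quantity, and we do not improve them.

\subsection{Contribution and Techniques}

The table gives the sizes of the formulations. Here $N$ is the number of matroid elements, $r$ is the rank, $|A|\le 2Nr$ is the number of arcs in the exchange graph, and $\alpha$ is the inverse Ackermann function.

\begin{center}\small
\begin{tabular}{|l|c|c|}
\hline
Problem & In~\cite{DKPS} & This paper\\ \hline
Arborescence & $O(m^2n)$ & $O(\min\{m\alpha(n),\,m+n\log n\})$\\
Matroid intersection & $O(N(N+|A|))$ & $O(r(N+\min\{|A|,\,Nr/\log N\}))$\\
Bipartite perfect matching & $O(mn)$ & $\Omega(mn)$ at $m=\Theta(n^{1+1/k})$, $k=1,2,\dots$\\
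General perfect matching & not treated & $O(n^4)$\\ \hline
\end{tabular}
\end{center}

Our main result is the first row. We mark certain arcs of an auxiliary graph as \emph{upward}, and prove that all cycles have length at least $\delta$ exactly when every cycle has length at least $\delta$ times its number of upward arcs. The second condition is certified by a single potential, so distances between all pairs are not needed. The resulting program is dual to a flow problem. For polynomially bounded integer data we solve it in time $m^{1+o(1)}$, exactly for the $L_1$ norm and to any inverse polynomial accuracy for the $L_2$ norm. The second and fourth rows come from a simpler reduction to the case $\delta=0$. The third row shows that the factor lost in this reduction cannot be avoided in general.

Section~\ref{sec:def} fixes the definitions. Sections~\ref{sec:mi}, \ref{sec:arb} and~\ref{sec:pm} treat matroid intersection, arborescences and matchings. Section~\ref{sec:learn} returns to online learning, with the proof of the loss bound in Appendix~\ref{app:learn}.

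\section{Problem Description}\label{sec:def}

Let $\mathcal F$ be a family of subsets of a finite set $X$, all of the same cardinality. Fix $S\in\mathcal F$ and $\delta\ge0$. Weights are real numbers, and $w(S)=\sum_{e\in S}w(e)$.

\begin{definition}[Margin Region]
The set $S$ is \emph{$\delta$-optimal} under $w\in\R^X$ if $w(S)\ge w(S')+\delta$ for all $S'\in\mathcal F\setminus\{S\}$. The \emph{margin region} $W_\delta(S)$ is the polyhedron of all such $w$.
\end{definition}

The \emph{$\delta$-margin inverse problem} asks for the point of $W_\delta(S)$ nearest to a given weight vector. Distance is measured in the $L_2$ norm unless we say otherwise.

\begin{definition}[Formulation]
A \emph{formulation} of $W_\delta(S)$ is a system of linear equations and inequalities, in $w$ and auxiliary variables, whose solution set projects onto $W_\delta(S)$. Its \emph{size} is the total number of variables and constraints.
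\end{definition}

Our lower bounds count only the inequalities. They therefore hold with any number of variables and equations.

\section{Matroid Intersection}\label{sec:mi}

Let $\mathcal F$ consist of the common bases of two matroids $\mathbb M_1,\mathbb M_2$ on $X$. Let $B\in\mathcal F$, $N=|X|\ge2$ and $r=|B|\ge1$.

\begin{definition}[Exchange Graph]
The exchange graph has vertex set $X$ and arc set $A=A_1\cup A_2$. For $x\in B$ and $y\notin B$, we put $(x,y)\in A_1$ if $B-x+y$ is a basis of $\mathbb M_1$, and $(y,x)\in A_2$ if it is a basis of $\mathbb M_2$. A directed cycle $C$ has length $l(C)=w(V(C)\cap B)-w(V(C)\setminus B)$.
\end{definition}

Section~\ref{sec:arb} needs the following criterion, which is Lemma~2 of~\cite{DKPS}. The statement printed there also excludes cycles of length exactly $\delta$, so we include a proof of the form that we use.

\begin{lemma}\label{lem:cycle}
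$B$ is $\delta$-optimal if and only if every directed cycle of the exchange graph has length at least $\delta$.
\end{lemma}
\begin{proof}
We use two standard facts~\cite{Sch}. If $B'$ is a basis of $\mathbb M_i$, then $A_i$ contains a perfect matching between $B\setminus B'$ and $B'\setminus B$. If $A_i$ contains exactly one such matching for a set $B'$, then $B'$ is a basis of $\mathbb M_i$.

\textbf{Sufficiency:} For a common basis $B'\ne B$, the two matchings form one or more disjoint cycles of total length $w(B)-w(B')$. This total is at least $\delta$.

\textbf{Necessity:} Let $C$ be a cycle of length less than $\delta$ with as few vertices as possible. Suppose that one of the arc sets, say $A_1$, has a perfect matching on $V(C)$ other than $C\cap A_1$. Add to $C$ this matching and a second copy of $C\cap A_2$. Every vertex now has in-degree and out-degree two, and a chord of $C$ gives a cycle that does not span $V(C)$. Extend that cycle to a decomposition into cycles. Their total length is $2l(C)$, and at most one of them spans $V(C)$.

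If one does, it has length $l(C)$, so the others have total length $l(C)<\delta$. If none does, there are at least three cycles, of total length less than $2\delta$. Both cases are impossible, because every non-spanning cycle has length at least $\delta$. So both matchings are unique, and $B\triangle V(C)$ is a common basis of weight greater than $w(B)-\delta$. \qed
\end{proof}

\subsection{Removing the margin}

A second-best solution can be found by forbidding the elements of the best one in turn (see~\cite{Lawler}, and~\cite{AADK} for a polyhedral version). The same idea reduces a positive margin to a zero margin. Let $\mathbf 1_e$ be the unit vector of $e$.

\begin{lemma}\label{lem:shift}
In the setting of Section~\ref{sec:def}, $w\in W_\delta(S)$ if and only if $w-\delta\mathbf 1_e\in W_0(S)$ for every $e\in S$.
\end{lemma}
\begin{proof}
Subtracting $\delta\mathbf 1_e$ lowers $w(S)-w(S')$ by $\delta$ if $e\notin S'$, and leaves it unchanged otherwise. Every $S'\neq S$ in $\mathcal F$ misses some $e\in S$. \qed
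\end{proof}

\begin{theorem}\label{thm:mi}
$W_\delta(B)$ has a formulation of size $O(r(N+\min\{|A|,Nr/\log N\}))$.
\end{theorem}
\begin{proof}
Frank's theorem~\cite{Frank} says that $B$ is a maximum weight common basis if and only if $w=w_1+w_2$, where $B$ is a maximum $w_i$-weight basis of $\mathbb M_i$ for $i=1,2$. A basis of one matroid has maximum weight exactly when no single exchange improves it. Hence $W_0(B)$ has the formulation
\[
w=w_1+w_2,\quad w_1(x)\ge w_1(y)\ \ \forall (x,y)\in A_1,\quad w_2(x)\ge w_2(y)\ \ \forall (y,x)\in A_2,
\]
of size $O(N+|A|)$.

If $A$ is dense, we apply Lupanov's block construction~\cite{Lup}. Split $B$ into $\lceil r/b\rceil$ blocks of size at most $b=\lceil\frac12\log_2N\rceil$. For each nonempty subset $Z$ of a block and each $i$, introduce a variable $\mu_i(Z)$ with $\mu_i(Z)\le w_i(x)$ for all $x\in Z$. For each $y\notin B$ and each block, require $w_i(y)\le\mu_i(Z)$, where $Z$ is the set of $A_i$-neighbors of $y$ in that block, if it is nonempty. This system projects onto the previous one. Its size is $O(\lceil r/b\rceil(b2^b+N))=O(N+Nr/\log N)$.

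By Lemma~\ref{lem:shift}, $r$ shifted copies of the smaller system, with separate auxiliary variables, describe $W_\delta(B)$. \qed
\end{proof}

\section{Maximum Weight Arborescence}\label{sec:arb}

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and $m$ edges. The feasible sets are the spanning arborescences directed away from a root $\rho$, and $T$ is the given one. We discard loops and edges entering $\rho$, whose weights are unconstrained. Parallel edges are allowed.

Put $V'=V\setminus\{\rho\}$. For $v\in V'$, let $e_v$ be the edge of $T$ entering $v$, and let $D(v)$ be the set of descendants of $v$ in $T$, including $v$. Any two of the sets $D(v)$ are nested or disjoint. For an edge $f=(u,v)\notin T$, define
\begin{align*}
\In(f)&=\{x\in V' : v\in D(x),\ u\notin D(x)\},\\
\Out(f)&=\{x\in V' : u\in D(x),\ v\notin D(x)\}.
\end{align*}
The edges $e_x$ with $x\in\In(f)$ form the tree path from the lowest common ancestor of $u$ and $v$ down to $v$. Those with $x\in\Out(f)$ form the path down to $u$. Together with $f$, these two paths form its fundamental cycle.

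We will show that, after a shift of the weights at each vertex, the margin has to be paid on just one side of each fundamental cycle.

\begin{theorem}[Weight splitting with a margin]\label{thm:split}
$T$ is $\delta$-optimal under $w$ if and only if there is $\sigma:V'\to\R$ such that the weights $\bar w(u,v)=w(u,v)-\sigma(v)$ satisfy, for every $f\notin T$,
\begin{align}
\bar w(e_x)&\ge \bar w(f)+\delta &&\forall x\in\In(f),\label{eq:in}\\
\bar w(e_x)&\ge \bar w(f) &&\forall x\in\Out(f).\label{eq:out}
\end{align}
\end{theorem}

For $\delta=0$ this is Frank's theorem for arborescences.

\subsection{Charging the margin to arcs}

Define a directed multigraph $H$ on $V'$ as follows. For every $f=(u,v)\notin T$ and every $x\in\In(f)\cup\Out(f)$, add an arc $v\to x$ of length $w(e_v)-w(f)$. Call this arc \emph{upward} if $v\in D(x)$, that is, if $x\in\In(f)$. Loops are upward, and they count as cycles. For a walk $C$ in $H$, let $l(C)$ be its length and $\up(C)$ its number of upward arcs.

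The arborescences are the common bases of the graphic matroid and the partition matroid that allows one edge into each $v\in V'$. In their exchange graph, the arcs into $f=(u,v)$ come from the edges $e_x$ with $x\in\In(f)\cup\Out(f)$, and the only arc out of $f$ goes to $e_v$. Reversing a cycle and suppressing its non-tree elements is therefore a length-preserving bijection onto the cycles of $H$. By Lemma~\ref{lem:cycle},
\begin{equation}\label{eq:H}
T\text{ is $\delta$-optimal}\iff l(C)\ge\delta\text{ for every cycle $C$ of }H.
\end{equation}

The special property of $H$ is that an arc crossing the boundary of a subtree can be redirected to the top of that subtree.

\begin{lemma}\label{lem:redirect}
Let $y\in V'$. If an arc $v\to x$ of $H$ has exactly one end in $D(y)$, then $H$ has an arc $v\to y$ of the same length.
\end{lemma}
\begin{proof}
Let the arc come from $f=(u,v)$, so that $D(x)$ contains exactly one of $u,v$. It suffices to show the same for $D(y)$.

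Suppose that $x\in D(y)$ and $v\notin D(y)$. Then $D(x)\subseteq D(y)$. So $v\notin D(x)$, and hence $u\in D(x)\subseteq D(y)$.

Suppose instead that $v\in D(y)$ and $x\notin D(y)$. If $u$ were also in $D(y)$, then $D(x)$ would meet $D(y)$. Since $x\notin D(y)$, this would force $D(y)\subseteq D(x)$, and $D(x)$ would contain both $u$ and $v$. Thus $u\notin D(y)$. \qed
\end{proof}

This lets us bound the lengths of certain walks that are not closed. Call a walk $v_0,\dots,v_k$ with $k\ge1$ \emph{escaping} if $v_k\notin D(v_i)$ for all $i<k$.

\begin{lemma}\label{lem:escape}
Suppose that every closed walk of $H$ containing an upward arc has length at least $\delta$. Then the following walks have length at least $\delta$:
\begin{enumerate}
\item[(a)] every walk that starts at a vertex $y$ and whose last arc leaves $D(y)$;
\item[(b)] every escaping walk.
\end{enumerate}
\end{lemma}
\begin{proof}
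For (a), redirect the last arc to $y$ by Lemma~\ref{lem:redirect}. This gives a closed walk of the same length. The new arc is upward because its tail lies in $D(y)$.

For (b), we use induction on $k$. Let $i$ be the first index with $v_i\notin D(v_0)$. It exists because $v_k\notin D(v_0)$. By (a), the walk $v_0,\dots,v_i$ has length at least $\delta$. The rest of the walk either has no arcs or is escaping, so its length is nonnegative. \qed
\end{proof}

We can now prove the key lemma. Neither direction is immediate, since a cycle may have no upward arc or several of them.

\begin{lemma}\label{lem:key}
The following are equivalent:
\begin{enumerate}
\item[(i)] $l(C)\ge\delta$ for every cycle $C$ of $H$;
\item[(ii)] $l(C)\ge\delta\cdot\up(C)$ for every cycle $C$ of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
A closed walk decomposes into cycles, and $\delta\ge0$. Hence each of (i) and (ii) implies the hypothesis of Lemma~\ref{lem:escape}.

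\textbf{(ii) implies (i):} We need only consider a cycle $C$ without upward arcs. Let $y$ be a vertex of $C$ of least depth in $T$. The arc of $C$ entering $y$ is not upward, so its tail lies outside $D(y)$. Follow $C$ from $y$ up to and including the first arc that leaves $D(y)$. This part has length at least $\delta$ by Lemma~\ref{lem:escape}(a). The remaining part ends at $y$, and it is escaping because no other vertex of $C$ is an ancestor of $y$. Thus $l(C)\ge2\delta\ge\delta$.

\textbf{(i) implies (ii):} We use induction on the number of arcs of $C$. If $\up(C)\le1$, then (i) suffices. Otherwise, choose an upward arc $a\to y$ of $C$ with $y$ as deep as possible in $T$. No other upward arc of $C$ has its head in $D(y)$, because $C$ enters $y$ only once and all other vertices of $D(y)$ are deeper. Since $\up(C)\ge2$, some vertex of $C$ lies outside $D(y)$.

Trace $C$ backward from $a\in D(y)$ to the first arc $p\to q$ with $p\notin D(y)$. This happens before we reach $y$, which is the last vertex in the backward order. Let $Q$ be the part of $C$ from $q$ to $y$. All vertices of $Q$ except the last are proper descendants of $y$. So $Q$ is escaping, and $l(Q)\ge\delta$. Among $p\to q$ and the arcs of $Q$, only $a\to y$ is upward.

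By Lemma~\ref{lem:redirect} there is an arc $p\to y$ of the same length as $p\to q$. It is not upward, since $p\notin D(y)$. Replace $p\to q$ and $Q$ by this arc. The result is a cycle $C'$ with fewer arcs and with $\up(C')=\up(C)-1$. By induction,
\[
l(C)=l(C')+l(Q)\ge\delta\cdot\up(C')+\delta=\delta\cdot\up(C),
\]
as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:split}]
By \eqref{eq:H} and Lemma~\ref{lem:key}, $T$ is $\delta$-optimal exactly when $H$ has no negative cycle after $\delta$ is subtracted from each upward arc. This holds exactly when there is a potential $\pi:V'\to\R$ with
\[
\pi(x)-\pi(v)\le w(e_v)-w(f)-\delta\cdot[x\in\In(f)]
\]
for all $f=(u,v)\notin T$ and $x\in\In(f)\cup\Out(f)$. Substitute $\sigma(v)=\pi(v)+w(e_v)$. Then $\bar w(e_x)=-\pi(x)$ and $\bar w(f)=w(f)-w(e_v)-\pi(v)$, so these inequalities become \eqref{eq:in} and \eqref{eq:out}. \qed
\end{proof}

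\subsection{Putting it together}

Theorem~\ref{thm:split} already gives a formulation with $n-1$ auxiliary variables and $O(mn)$ constraints. We shorten it by sharing the computation of minima along tree paths.

\begin{theorem}\label{thm:arb}
$W_\delta(T)$ has a formulation of size $O(\min\{m\alpha(n),\,m+n\log n\})$. It consists of equations $w(e)=z_e-z_v$, one for each edge $e=(u,v)$, and inequalities $z_i-z_j\ge b$ with $b\in\{0,\delta\}$.
\end{theorem}
\begin{proof}
Let $z_e$ stand for $\bar w(e)$ and $z_v$ for $-\sigma(v)$. Conditions \eqref{eq:in} and \eqref{eq:out} compare each $z_f$ with the minimum of $z$ on at most two directed paths of $T$. Take a circuit of binary minimum gates, with inputs $z_e$ for $e\in T$, that computes all these path minima.

Introduce a variable $z_g$ for each gate $g$, and require $z_g\le z_{g'}$ for both inputs $g'$ of $g$. For $f\notin T$, let $g_{\rm in}(f)$ and $g_{\rm out}(f)$ be the nodes of the circuit that compute its two minima. Require
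\[
z_{g_{\rm in}(f)}\ge z_f+\delta,\qquad z_{g_{\rm out}(f)}\ge z_f,
\]
omitting a constraint if its path is empty. In any solution, $z_g$ is at most the true value of the gate, so \eqref{eq:in} and \eqref{eq:out} hold. Conversely, if they hold, then the true gate values give a solution.

It remains to choose the circuit. For each directed path of $T$ with $2^k$ edges, $k\ge1$, use a gate whose inputs are its two halves. A directed path is determined by its last edge and its length, so there are at most $n\log_2n$ such gates. Every directed path is the union of two, possibly overlapping, paths whose lengths are powers of two. Each required minimum therefore costs at most one more gate. This circuit has $O(m+n\log n)$ gates and can be built in $O(m\log n)$ time.

For the other bound we use a theorem of Alon and Schieber~\cite{AS} (see also Tarjan~\cite{Tar}). In a tree labeled by elements of any semigroup, after $O(n)$ semigroup operations the product along any path can be obtained with $O(\alpha(n))$ further operations. The operations performed depend only on the tree and the path. Applied to the minimum, this gives a circuit with $O(m\alpha(n))$ gates. \qed
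\end{proof}

\begin{remark}
If $G$ is acyclic, every formulation has at least $m-n+1$ inequalities. Indeed, $W_\delta(T)$ is full-dimensional. So in a formulation with $s$ inequalities, the directions that preserve all equations and all $s$ slacks project onto a subspace of $\R^E$ of codimension at most $s$. Each vector $d$ in this subspace is the direction of a line in $W_\delta(T)$. Since $T-e_v+f$ is an arborescence for every $f=(u,v)\notin T$, the vector $d$ satisfies the $m-n+1$ independent equations $d(f)=d(e_v)$.
\end{remark}

\subsection{Solving the program}

Chen et al.~\cite[Theorem~1.1 and Section~1.1]{CKLPPS} give randomized algorithms for graphs with $k$ arcs and polynomially bounded integer data. They compute an exact minimum cost flow, and single-source shortest paths with negative lengths allowed, in time $k^{1+o(1)}$ with high probability. We use these through the following standard duality.

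\begin{lemma}\label{lem:tension}
Consider minimizing $\sum_{a=(i,j)}u_a\max\{0,z_j-z_i-c_a\}$ over real vectors $z$, where the sum is over $k$ arcs, $c_a\in\mathbb Z$ and $u_a\in\mathbb Z_{\ge0}\cup\{\infty\}$. A term with $u_a=\infty$ denotes the constraint $z_j-z_i\le c_a$. If the constraints are feasible and the finite data are polynomially bounded, an integer minimizer exists and can be found in time $k^{1+o(1)}$ with high probability.
\end{lemma}
\begin{proof}
The problem is dual to finding a minimum cost circulation with costs $c$ and capacities $u$. By feasibility, cycles of arcs with infinite capacity have nonnegative cost. So some optimal circulation carries at most $U$ on every arc, where $U$ is the sum of the finite capacities, and we can compute one after replacing $\infty$ by $U$. Its residual graph for the original capacities has no negative cycle. Let $z$ be the distances in that graph from a new source joined to every node at cost zero. Then $z$ is integral and satisfies complementary slackness. \qed
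\end{proof}

Consider a convex piecewise linear function of $z_j-z_i$ that is bounded below and has integer slopes and breakpoints. Up to a constant, it is a sum of such terms, at most two per breakpoint. The same holds for a function restricted to an interval with integer endpoints.

This handles the $L_1$ norm at once. For the $L_2$ norm we approximate the square by a piecewise linear function and iterate, in the spirit of the scaling method of~\cite{HS} and the iterative refinement of~\cite{AKPS}.

\begin{theorem}\label{thm:alg}
Let $\delta$ and the weights $w$ be integers of absolute value $m^{O(1)}$, and let $\varepsilon\ge m^{-O(1)}$. Let $w^*$ be the point of $W_\delta(T)$ nearest to $w$ in the $L_2$ norm. In time $m^{1+o(1)}$, with high probability, one can find
\begin{enumerate}
\item[(a)] a point of $W_\delta(T)$ that is nearest to $w$ in the $L_1$ norm and is integral;
\item[(b)] a point $w'\in W_\delta(T)$ with $\|w'-w^*\|_2\le\varepsilon$.
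\end{enumerate}
\end{theorem}
\begin{proof}
Use the formulation of size $O(m+n\log n)$ from Theorem~\ref{thm:arb}. Part (a) is Lemma~\ref{lem:tension} for the objective $\sum_{e=(u,v)}|z_e-z_v-w(e)|$.

For (b), multiply $w$ and $\delta$ by $\lceil\sqrt{2m+1}/\varepsilon\rceil$. This scales $w^*$ by the same factor, so it now suffices to come within $\sqrt{2m+1}$ of $w^*$. For $p\in W_\delta(T)$ put
\[
\Gamma(p)=\|p-w\|^2-\|w^*-w\|^2 .
\]
As $w^*$ is the projection of $w$ onto a convex set, $\Gamma(p)\ge\|p-w^*\|^2$.

Start from the vector $p_0$ that equals $\delta$ on $T$ and $0$ elsewhere, which lies in $W_\delta(T)$. Let $J\ge0$ be the least integer with $2^J\ge\|p_0-w\|$. Then $J=O(\log m)$ and $\Gamma(p_0)\le4^J$. Let $\varphi$ be the piecewise linear function on $[-2^J,2^J]$ that interpolates $s^2$ at $0,\pm1,\pm2,\pm4,\dots,\pm2^J$. It is convex, has integer slopes, and satisfies $s^2\le\varphi(s)\le2s^2+1$.

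Given an integer point $p\in W_\delta(T)$, minimize
\[
\Psi(\Delta)=2(p-w)\cdot\Delta+\sum_{e\in E}\varphi(\Delta_e)
\quad\text{subject to}\quad p+\Delta\in W_\delta(T),\ \ \|\Delta\|_\infty\le2^J,
\]
and replace $p$ by $p+\Delta$. This is an instance of Lemma~\ref{lem:tension} with $O(m\log m)$ arcs, so the new point is again integral.

We have $\Gamma(p+\Delta)\le\Gamma(p)+\Psi(\Delta)$ and $\Psi(0)=0$, so $\Gamma$ never increases. Hence $\Delta^*=w^*-p$ always has norm at most $2^J$, and all numbers stay polynomially bounded. The vector $\Delta^*/2$ is feasible by convexity, and
\[
\Psi(\Delta^*/2)\le(p-w)\cdot\Delta^*+\tfrac12\|\Delta^*\|^2+m=-\tfrac12\Gamma(p)+m .
\]
Each step thus reduces $\Gamma$ to at most $\Gamma/2+m$. After $2J$ steps we have $\|p-w^*\|^2\le\Gamma(p)\le2m+1$. \qed
\end{proof}

The output in (b) has the required margin exactly. Only its distance from $w$ is approximate.

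\section{Perfect Matchings}\label{sec:pm}

For a perfect matching $M$ of a bipartite graph, linear programming duality gives a formulation of $W_0(M)$ of size $O(m)$. In view of Theorem~\ref{thm:arb}, one might hope for a similar bound when $\delta>0$. We show that this is impossible, whatever auxiliary variables are used.

\begin{lemma}[Kaibel and Weltge~\cite{KW}]\label{lem:KW}
Let $\mathcal Z$ and $\mathcal S$ be families of subsets of a finite set $\Omega$ such that $|Z\cap S|\ne1$ for all $Z\in\mathcal Z$ and $S\in\mathcal S$. Then $\mathcal Z\times\mathcal S$ contains at most $2^{|\Omega|}$ disjoint pairs.
\end{lemma}

Fix $\delta>0$ and integers $k\ge1$, $q\ge2$, and put $K=2k+1$. All indices below are taken modulo $K$. Define a directed graph $H_{k,q}$ with $K$ layers. Layer $i$ has a vertex $(i;a_i,\dots,a_{i+k-1})$ for each choice of these $k$ values from $[q]$. For each choice of $a_i,\dots,a_{i+k}$ there is an arc
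\begin{equation}\label{eq:arc}
(i;a_i,\dots,a_{i+k-1})\longrightarrow(i+1;a_{i+1},\dots,a_{i+k}).
\end{equation}
The number of arcs on any cycle is a multiple of $K$. On a cycle with exactly $K$ arcs, each coordinate $a_j$ appears in $k$ consecutive layers and keeps its value there. These cycles therefore correspond to the vectors $a\in[q]^K$, and we denote them by $C_a$.

Let $\Omega=\mathbb Z_K\times[q]$, and let $S_a=\{(j,a_j):j\in\mathbb Z_K\}\subseteq\Omega$.

\begin{proposition}\label{prop:lengths}
For every $Z\subseteq\Omega$ there are arc lengths $l_Z$ under which every cycle of $H_{k,q}$ has length at least $\delta$, and
\[
l_Z(C_a)=\delta+\frac{\delta}{2K}\bigl(|Z\cap S_a|-1\bigr)^2\qquad\forall a\in[q]^K.
\]
\end{proposition}
\begin{proof}
Write $\xi_j=1$ if $(j,a_j)\in Z$, and $\xi_j=0$ otherwise. Give the arc \eqref{eq:arc} the length $\frac{\delta}{2K}(2+\gamma_i)$, where
\[
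\gamma_i=\frac1K-\xi_i+2\xi_i(\xi_{i+1}+\dots+\xi_{i+k}).
\]
This depends only on the arc. Since $K=2k+1$, each unordered pair of distinct indices occurs exactly once as $\{i,i+h\}$ with $1\le h\le k$. Along $C_a$ we therefore have
\[
\sum_i\gamma_i=1-\sum_i\xi_i+2\sum_{\{i,j\}}\xi_i\xi_j=\Bigl(\sum_i\xi_i-1\Bigr)^2,
\]
which gives the formula. Every other cycle has at least $2K$ arcs, and each arc has length at least $\delta/(2K)$ because $\gamma_i\ge-1$. \qed
\end{proof}

Now form a bipartite graph $G_{k,q}$. It has vertices $v',v''$ and an edge $v'v''$ for each vertex $v$ of $H_{k,q}$, and an edge $u'v''$ for each arc $u\to v$. Thus it has $n=2Kq^k$ vertices and $m=Kq^k(q+1)$ edges. Let $M$ be the perfect matching formed by the edges $v'v''$.

\begin{theorem}\label{thm:lower}
For $\delta>0$, every formulation of $W_\delta(M)$ in $G_{k,q}$ has at least
\[
(q/2)^K\ \ge\ \frac{mn}{K^2\,2^{K+2}}
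\]
inequalities.
\end{theorem}
\begin{proof}
For $Z\subseteq\Omega$, let $w_Z$ be zero on $M$ and let $w_Z(u'v'')=-l_Z(u\to v)$. The perfect matchings $M'\ne M$ correspond to the nonempty families of vertex-disjoint cycles of $H_{k,q}$, and $w_Z(M)-w_Z(M')$ is the total length of the family. So $w_Z\in W_\delta(M)$ by Proposition~\ref{prop:lengths}.

Let $M_a$ be the matching that corresponds to $C_a$, and put $g_a(w)=w(M)-w(M_a)-\delta$. This affine function is nonnegative on $W_\delta(M)$. Moreover, $g_a(w_Z)=0$ if and only if $|Z\cap S_a|=1$.

Take a formulation with inequalities $\psi_1\ge0,\dots,\psi_s\ge0$. By Farkas' lemma, on its solution set we have $g_a=\lambda_{a,0}+\sum_{j=1}^s\lambda_{a,j}\psi_j$ with all $\lambda_{a,j}\ge0$. Since $g_a$ vanishes at some solution, $\lambda_{a,0}=0$. For each $Z$, fix a solution $\hat w_Z$ that projects to $w_Z$, and define
\[
\mathcal Z_j=\{Z:\psi_j(\hat w_Z)>0\},\qquad \mathcal S_j=\{S_a:\lambda_{a,j}>0\}.
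\]
A pair $(Z,S_a)$ lies in some $\mathcal Z_j\times\mathcal S_j$ exactly when $g_a(w_Z)>0$, that is, when $|Z\cap S_a|\neq1$. So each product satisfies the hypothesis of Lemma~\ref{lem:KW}, and together they cover all $q^K2^{|\Omega|-K}$ disjoint pairs $(Z,S_a)$. It follows that $s\ge q^K/2^K$. Finally, $mn=2K^2q^{2k}(q+1)\le4K^2q^K$. \qed
\end{proof}

For each fixed $k$ these graphs have $m=\Theta(n^{1+1/k})$, and the $O(mn)$ formulation of~\cite{DKPS} is optimal on them. Viewed as matroid intersection instances, they have $N=m$, $r=n/2$ and $|A|\le2m$. Hence the bound $O(r(N+|A|))$ of Theorem~\ref{thm:mi} is optimal on them as well.

\begin{corollary}
Let $\delta>0$. For a perfect matching of $K_{n,n}$, the least number of inequalities in a formulation of the margin region is $\Theta(n^3)$. For a perfect matching of any simple graph on $n$ vertices, bipartite or not, $O(n^4)$ inequalities suffice.
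\end{corollary}
\begin{proof}
The upper bound for $K_{n,n}$ is in~\cite{DKPS}. For the lower bound, let $n\ge6$. The graph $G_{1,\lfloor n/3\rfloor}$, padded with isolated matching edges, is a spanning subgraph of $K_{n,n}$. Its margin region is a coordinate projection of that of $K_{n,n}$, because the other edges can be given very negative weights. So Theorem~\ref{thm:lower} gives at least $\lfloor n/3\rfloor^3/8$ inequalities.

For general graphs, consider the cone generated by the vectors $\mathbf 1_{M'}-\mathbf 1_M$, over all perfect matchings $M'$ of $K_n$. Ventura and Eisenbrand~\cite{VE} showed that it is a projection of a polyhedron with $O(n^3)$ inequalities (see also~\cite[Corollary~8]{WW}). For a subgraph, set the missing coordinates to zero. The region $W_0(M)$ is the polar of this cone, so by linear programming duality it also has a formulation with $O(n^3)$ inequalities~\cite[Proposition~3]{WW}. Now apply Lemma~\ref{lem:shift}. \qed
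\end{proof}

We do not know the optimal size for non-bipartite matchings, for bipartite graphs of other densities, or for matroids with a dense exchange graph.

\section{Application: Online Learning for Structured Prediction}\label{sec:learn}

The learning algorithm of~\cite{DKPS} maintains a parameter vector, starting from $\theta_1=0$. In round $t$, each possible output $y$ has a feature vector $\phi_t(y)$. The algorithm predicts an output $\hat y_t$ that maximizes $\theta_t\cdot\phi_t(y)$, sees the correct output $y_t$, and incurs the loss $\delta_t=\ell(y_t,\hat y_t)$. It then lets $\theta_{t+1}$ be the Euclidean projection of $\theta_t$ onto
\[
P_t=\{\theta:\ \theta\cdot(\phi_t(y_t)-\phi_t(y))\ge\delta_t\quad\forall y\ne y_t\}.
\]

In dependency parsing, each edge weight is a linear function of $\theta$. Substituting these functions into Theorem~\ref{thm:arb} describes $P_t$ exactly with $O(n^2)$ constraints for a sentence of $n$ words, in place of $O(n^5)$. The running time in Theorem~\ref{thm:alg} does not carry over to this update, because the features couple the edge weights.

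The hinge loss in round $t$ is
\[
h_t=\max\Bigl\{0,\ \max_{y\ne y_t}\bigl(\delta_t-\theta_t\cdot(\phi_t(y_t)-\phi_t(y))\bigr)\Bigr\}.
\]
Theorem~2 of~\cite{DKPS} bounds its sum as below, with the constant $8$. Using the convention that a correct prediction has zero loss, we obtain the best possible constant.

\begin{theorem}[Total Loss]\label{thm:loss}
Suppose that $0\le\ell\le L$, that $\ell(y,y)=0$, and that $\|\phi_t(y)\|\le R$ for all $t$ and $y$. Let $\theta^*$ satisfy $\theta^*\cdot(\phi_t(y_t)-\phi_t(y))\ge\delta^*>0$ for all $t$ and all $y\ne y_t$. Then
\[
\sum_t h_t\le4L\left(\frac{R\|\theta^*\|}{\delta^*}\right)^2 .
\]
For every deterministic tie-breaking rule, equality holds on some sequences of every length.
\end{theorem}

\appendix
\section{Proof of the Loss Bound}\label{app:learn}

\begin{proof}[of Theorem~\ref{thm:loss}]
We may assume that $L,R>0$.

\textbf{Upper bound:} First, $h_t\ge\delta_t$. Indeed, either $\hat y_t=y_t$ and $\delta_t=0$, or $\hat y_t$ is a competitor that scores at least as high as $y_t$.

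Put $u=L\theta^*/\delta^*$ and $\beta_t=(L-\delta_t)/(2R)$. Every vector $\phi_t(y_t)-\phi_t(y)$ with $y\ne y_t$ has norm at most $2R$ and inner product at least $L$ with $u$. Hence $P_t$ contains the ball of radius $\beta_t$ around $u$.

If $h_t=0$, then $\theta_{t+1}=\theta_t$. Otherwise, let $d=\theta_t-\theta_{t+1}$. The update repairs a constraint that was violated by $h_t$, so $\|d\|\ge h_t/(2R)$. As $\theta_{t+1}$ is a projection, $d\cdot(v-\theta_{t+1})\le0$ for every $v\in P_t$. Taking $v=u+\beta_td/\|d\|$ gives $d\cdot(\theta_{t+1}-u)\ge\beta_t\|d\|$. Therefore
\begin{align*}
\|\theta_t-u\|^2-\|\theta_{t+1}-u\|^2
&=\|d\|^2+2d\cdot(\theta_{t+1}-u)\\
&\ge\frac{h_t(h_t+2L-2\delta_t)}{4R^2}\ \ge\ \frac{Lh_t}{4R^2},
\end{align*}
where the last step uses $h_t\ge\delta_t$ and $L\ge\delta_t$. Summing over $t$, we get $\sum_th_t\le4R^2\|u\|^2/L$, which is the stated bound.

\textbf{Equality:} Let $b_1,\dots,b_\tau$ be orthonormal. In round $t$, offer two outputs with feature vectors $\pm Rb_t$, and let a wrong prediction cost $L$. The vector $\theta_t$ lies in the span of $b_1,\dots,b_{t-1}$, so the two outputs tie. Declare the one that is not predicted to be correct. Then $h_t=L$ in each of the $\tau$ rounds. The vector $\theta^*=\sum_t\phi_t(y_t)/R$ has $\|\theta^*\|^2=\tau$ and margin $\delta^*=2R$. Both sides of the bound equal $L\tau$. \qed
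\end{proof}

\end{document}
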